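# SECONDARY GRADIENT ASCENT IN CODIMENSION TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that gradient descent on $L_1=|f_1|+|f_2|$ can seek out the steepest global minimum. Theorem 1 of [C18] asserts that if the hypersurfaces $f_i=0$ meet perpendicularly along a flat manifold $M$, then the iterates drift along $M$ down the trace $K$ of the Hessian of $\sum f_i^2$. We give real-analytic functions on $\mathbb R^3$ that satisfy these hypotheses and for which the drift is gradient *ascent* on $K$, from every initial point and for all sufficiently small step sizes. The cause is the twisting of the normals along $M$. For perpendicular hypersurfaces with uniform smoothness bounds, we prove that the drift does descend $K$ if the twist vanishes. In codimension two, no weaker condition on the gradients $\nabla f_i|_M$ guarantees the same drift.

## 1. Introduction

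In [C18], Cooper studied gradient descent with constant step size $\tau$ on functions $L_1=\sum_{i=1}^d|f_i|$. Once the iterates are near the manifold $M$ of global minima, they oscillate across it and creep along it at speed of order $\tau^2$. Theorem 1 of [C18] identifies this secondary motion with gradient descent on $K=\operatorname{tr}(H(L_2))|_M$, where $L_2=\sum f_i^2$ and $H$ is the Hessian. The hypotheses are that the hypersurfaces $f_i=0$ meet perpendicularly and that $M$ has local orthonormal coordinates. Cooper proposes weakening both.

In this paper, we show that the theorem already fails under these hypotheses, in every codimension $d\ge2$. In our examples $M$ is a linear subspace. Keeping the entire Hessian of $L_2$ on $M$ fixed, we make the iterates descend any prescribed smooth function $J$ with bounded derivatives. One choice of $J$ runs the predicted motion backward. This holds from every bounded set of initial points once $\tau$ is small, and it lasts for all time.

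We also find the missing hypothesis. If the normals to the hypersurfaces rotate into each other as one moves along $M$, the gradient has a tangential term that is absent from [C18]. We call its coefficient the twist. The term cancels along an oscillation of period two, so at first it appears harmless. However, the second derivatives of the $f_i$ can steer every orbit near $M$ into a regime in which a fixed fraction of the steps go around $M$, always in the same sense. The twist turns this circulation into motion along $M$, as the thread of a screw does. Without twist, we prove that the drift descends $K$ in any codimension, whether or not $M$ is flat.

The companion statement of [C18], on label noise, has since been established in several forms [BGVV20, DML21, LWA22], and our examples do not affect it. The closest deterministic result we know is that of Arora, Li and Panahi [ALP22]. They show that slightly perturbed gradient descent on $\sqrt{L_2}$ decreases the top eigenvalue of $H(L_2)$, and for $d=1$ this loss is $L_1$. Josz [J26] obtains a bias toward flat minima for normalized gradient descent when suitable Lyapunov functions exist. Noise is known to be able to produce cycling [DML21, LWA22] or to favor sharp minima [ZLSU21, XBCZ26]. The process studied here has no noise.

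**1.1. Acknowledgements.** The idea of grouping steps in pairs comes from [C18]. That small loops produce motion along a Lie bracket is classical [KJ87]. The capture argument in Section 6 is modeled on sliding modes [F88], whose behavior at the intersection of two switching surfaces is known to depend on the details of the switching [AS98].

## 2. General facts

We will pass from sums to differential equations using the following standard fact.

**Lemma 1.** *Let $V$ be a bounded Lipschitz tangent vector field on a closed submanifold $M\subset\mathbb R^n$, with flow $\Phi$, and let $0<\tau\le1$. Suppose that points $m_t\in M$ satisfy*
$$\Big|m_N-m_0-\tau^2\sum_{t<N}V(m_t)\Big|\le A\tau\qquad\text{for all }N\le T/\tau^2 .$$
*Then $|m_N-\Phi_{N\tau^2}(m_0)|\le C\tau$ for these $N$, where $C$ depends only on $A$, $T$ and $V$.*

**Proof.** The points $\Phi_{t\tau^2}(m_0)$ satisfy the same relation with error $O(N\tau^4)$. Subtract the two relations and apply the discrete Gronwall inequality. $\square$

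## 3. Notation and assumptions

Let $f_1,\dots,f_d:\mathbb R^n\to\mathbb R$ be smooth, with $d<n$ and with nonempty common zero set $M$. Gradient descent on $L_1$ is the iteration
$$w_{t+1}=w_t-\tau\sum_i\sigma_{i,t}\nabla f_i(w_t),\qquad \sigma_{i,t}=\operatorname{sgn}f_i(w_t).$$
If $f_i(w_t)=0$, either sign $\pm1$ may be chosen. Our results hold for all such choices.

**Assumption A.** The gradients $\nabla f_i$ are pairwise perpendicular at each point of $M$.

**Assumption B.** The functions $G_i=|\nabla f_i|^2\big|_M$ are bounded below by a positive constant. Each derivative of $f_i$ of positive order is bounded on a fixed tube $\{\operatorname{dist}(w,M)\le r_0\}$.

Assumption B is automatic if $M$ is compact and the gradients do not vanish on it. By the implicit function theorem, on a thinner tube the nearest point projection $\Pi$ onto $M$ is smooth with bounded derivatives, and $L_1$ is at least a constant times the distance to $M$. We write $m_t=\Pi(w_t)$, and $P$ for the orthogonal projection onto the tangent space of $M$. Gradients of functions on $M$ are taken within $M$. Note that $K=2\sum_iG_i$.

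We say that gradient descent **follows** a vector field $V$ on $M$ **from** a set $U$ if for every $T$ there are $C,\tau_0>0$ such that
$$|w_{t+N}-\Phi_{N\tau^2}(m_t)|\le C\tau$$
whenever $w_0\in U$, $\tau\le\tau_0$, $t\ge C/\tau$ and $0\le N\le T/\tau^2$. Here $\Phi$ is the flow of $V$. There is no upper limit on $t$.

For $i\ne j$, define the **twist** to be the vector field
$$\Omega_{ij}=P\,H(f_i)\nabla f_j$$
on $M$. For a tangent vector $X$ we have
$$\langle\Omega_{ij},X\rangle=\langle\partial_X\nabla f_i,\nabla f_j\rangle,\tag{3.1}$$
so the twist depends only on the gradients along $M$. Differentiating $\langle\nabla f_i,\nabla f_j\rangle$ along $M$ gives
$$\Omega_{ji}=-\Omega_{ij},\qquad P\,H(f_i)\nabla f_i=\tfrac12\nabla G_i.\tag{3.2}$$
The normal components define vectors $b_{ij}\in\mathbb R^d$, for all $i$ and $j$, by
$$(I-P)H(f_i)\nabla f_j=\sum_k(b_{ij})_k\nabla f_k .$$

Assumption 2 of [C18] asks for orthonormal coordinates $q$ on open subsets of $M$, and every linear subspace has them. The calculation there treats the tubular coordinates $(q,s)$ as orthonormal too, and this is where the twist is lost. Requiring that of the whole tubular chart would make it a rigid motion, so that the unit normals would be constant.

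From now on $\tau$ is sufficiently small. Constants in $O(\cdot)$ do not depend on $\tau$, on $t$, or on the orbit.

## 4. Preliminary calculations

We first bring the iterates close to $M$. Let $D_t=\operatorname{dist}(w_t,M)$. Taylor's theorem gives $\langle\nabla f_i(w_t),w_t-m_t\rangle=f_i(w_t)+O(D_t^2)$. In a sufficiently thin tube, therefore,
$$D_{t+1}^2\le|w_{t+1}-m_t|^2=D_t^2-2\tau L_1(w_t)+O(\tau D_t^2+\tau^2)\le D_t^2-c_0\tau D_t+C_0\tau^2,\tag{4.1}$$
with $c_0>0$. So $D_t$ drops by at least $c_0\tau/4$ per step while $D_t\ge2C_0\tau/c_0$. After $O(1/\tau)$ steps, $D_t=O(\tau)$ forever.

For such $t$, define bounded vectors $u_t,p_t\in\mathbb R^d$ by
$$w_t=m_t+\tau\sum_ju_{j,t}\nabla f_j(m_t),\qquad p_{j,t}=\frac{f_j(w_t)}{\tau G_j(m_t)}.$$
Then $\sigma_{j,t}$ is the sign of $p_{j,t}$. Also $p_t=u_t+\tau Q(u_t)+O(\tau^2)$, where $Q$ is a homogeneous quadratic map depending smoothly on $m_t$. Expanding the gradients at $m_t$,
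$$w_{t+1}=m_t+\tau\sum_j(u_{j,t}-\sigma_{j,t})\nabla f_j-\tau^2\sum_{i,j}\sigma_{i,t}\,p_{j,t}\,H(f_i)\nabla f_j+O(\tau^3).$$
If $\nu$ is a short normal vector at $m$, then $\Pi(m+\nu)=m$ and $D\Pi(m+\nu)=P+O(|\nu|)$. Hence
$$m_{t+1}=m_t-\tau^2\sum_{i,j}\sigma_{i,t}\,p_{j,t}\,P\,H(f_i)\nabla f_j+O(\tau^3).\tag{4.2}$$
In particular $m_t$ moves by $O(\tau^2)$ per step, so we may freeze all coefficients during a bounded number of steps. Subtracting (4.2) from the expansion of $w_{t+1}$ and converting from $u$ to $p$ gives
$$p_{t+1}=p_t-\sigma_t-\tau\sum_{i,j}\sigma_{i,t}\,p_{j,t}\,b_{ij}+\tau\big(Q(p_{t+1})-Q(p_t)\big)+O(\tau^2).\tag{4.3}$$

It follows that $|p_{i,t+1}|=\big||p_{i,t}|-1\big|+O(\tau)$. After a bounded number of further steps we reach a time $t_0=O(1/\tau)$ such that
$$|p_{i,t}|\le1+O(\tau),\qquad|p_{i,t}|+|p_{i,t+1}|=1+O(\tau)\qquad(t\ge t_0).\tag{4.4}$$

Now sum (4.2). By (3.2) and (4.4), the terms with $i=j$ contribute $-\tfrac12\tau^2\sum_i\nabla G_i=-\tfrac14\tau^2\nabla K$ over any two consecutive steps, up to $O(\tau^3)$. Thus for $t\ge t_0$,
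$$m_{t+N}-m_t=\tau^2\sum_{r=t}^{t+N-1}\Big(-\tfrac18\nabla K(m_r)+\sum_{i<j}(\sigma_{j,r}p_{i,r}-\sigma_{i,r}p_{j,r})\,\Omega_{ij}(m_r)\Big)+O(\tau^2+N\tau^3).\tag{4.5}$$

## 5. L1 without twist

If the twist vanishes, then (4.5) is the hypothesis of Lemma 1 with $V=-\frac18\nabla K$. We obtain a corrected form of Cooper's theorem.

**Theorem 1.** *Suppose Assumptions A and B hold and all $\Omega_{ij}$ vanish. Then gradient descent on $L_1$ follows $-\frac18\nabla K$ from a tube around $M$.*

The condition on the twist is empty when $d=1$. The effective step size $\tau^2/8$ differs from the one given in [C18], but our counterexample concerns the direction of motion and does not depend on this.

## 6. L1 with twist

Now let $d=2$. Write
$$p_t=(x_t,y_t),\qquad\pi_t=\sigma_{1,t}\sigma_{2,t},\qquad\omega_t=\sigma_{2,t}x_t-\sigma_{1,t}y_t,\qquad\Omega=\Omega_{12}.$$
By (4.5), our task is to find the time average of $\omega_t$. For signs $\alpha,\beta$, put
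$$v_{\alpha\beta}=-(b_{11}+b_{22}+\alpha\,b_{12}+\beta\,b_{21})\in\mathbb R^2 .$$

We consider only times $t\ge t_0+2$. We call a coordinate positive or negative according to its sign $\sigma_{i,t}$, also when it equals zero. A coordinate **slips** at time $t$ if it has the same sign at times $t-1$ and $t$. If $x$ slips at time $t$, then (4.3) and (4.4) show that
$$|x_{t-1}|=1+O(\tau),\quad\text{and }x_{t-2},\,x_t\text{ are }O(\tau)\text{ and of opposite signs.}\tag{6.1}$$
The same holds for $y$.

A **bounce** begins at time $t$ if $\sigma_{t+1}=-\sigma_t$. By (6.1), this is the case unless $|x_t|$ or $|y_t|$ is $1+O(\tau)$. We say that $p_t$ is **at a vertex** if it is within $O(\tau)$ of one of the points $(0,\pm1)$, $(\pm1,0)$. In that case $p_{t+1}$ is at a vertex on the other axis.

**Lemma 2.** *(i) If a bounce begins at $t$, then $p_{t+2}=p_t+\tau v_{\pi_t\pi_t}+O(\tau^2)$ and $\omega_t+\omega_{t+1}=O(\tau)$.*

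*(ii) If $p_t$ is at a vertex, then*
$$p_{t+2}=p_t-\sigma_t-\sigma_{t+1}+\tau v_{\alpha\beta}+O(\tau^2).$$
*Here $\alpha$ is the value of $\pi$ at whichever of the times $t,t+1$ has $p$ near $(0,\pm1)$, and $\beta$ is its value at the other.*

**Proof.** Add two consecutive instances of (4.3). In both cases $p_{t+2}=\pm p_t+O(\tau)$. Since $Q$ is even, the terms in $Q$ contribute $O(\tau^2)$.

In a bounce, $\sigma_{i,t}p_{j,t}+\sigma_{i,t+1}p_{j,t+1}=\sigma_{i,t}\sigma_{j,t}+O(\tau)$. This gives both claims in (i).

For (ii), the sum $\sum\sigma_ip_jb_{ij}$ equals $b_{22}+\pi b_{12}+O(\tau)$ near $(0,\pm1)$. It equals $b_{11}+\pi b_{21}+O(\tau)$ near $(\pm1,0)$. $\square$

We now impose a condition on the second derivatives in the normal directions.

**Assumption C.** There is a Lipschitz function $c$ on $M$, bounded between positive constants, such that each coordinate of $v_{\alpha\beta}/c$ is everywhere within $1/100$ of the following value.

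| $v_{++}/c$ | $v_{--}/c$ | $v_{-+}/c$ | $v_{+-}/c$ |
|:-:|:-:|:-:|:-:|
| $(-16,-4)$ | $(2,1)$ | $(20,-2)$ | $(-34,-1)$ |

Put $h=h_t=\tau c(m_t)$, which changes by $O(\tau^3)$ per step. Each increment $\tau v_{\alpha\beta}+O(\tau^2)$ equals $h$ times its table entry, to within $h/50$ in each coordinate. This is what "about" will mean below.

Thus a bounce adds about $h(-16,-4)$ to $p$ if $x$ and $y$ have the same sign, and about $h(2,1)$ otherwise. In either case it lowers
$$\ell=x-3y$$
by at least $h/2$.

Fix $\eta=10^{-3}$. Call the time $t$ **trapped** if
$$-17h_t\le x_t\le\tfrac12\qquad\text{and}\qquad\ell_t\le-\eta .$$
We say that a **loop** begins at $t$ if $p_t,\dots,p_{t+3}$ are at the vertices
$$(0,1),\quad(1,0),\quad(0,-1),\quad(-1,0),$$
with sign vectors $(-,+)$, $(+,+)$, $(+,-)$, $(-,-)$ respectively. At each of these four times, $\omega=1+O(\tau)$.

**Lemma 3.** *If $t$ is trapped, then either a bounce begins at $t$ and $t+2$ is trapped, or a loop begins at $t$ and $t+4$ is trapped.*

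**Proof.** We have $3y_t\ge\eta-17h>0$. So a bounce lowers a positive $x$ by about $16h$ and raises a negative $x$ by about $2h$. It also lowers $\ell$. Hence $t+2$ is trapped if a bounce begins at $t$.

Suppose no bounce begins at $t$. Since $|x_t|\le\frac12$, it is $y$ that slips at $t+1$. By (6.1), $y_{t-1}$ is negative, $y_{t+1}$ is positive, and both are $O(\tau)$.

Either a bounce begins at $t-1$, or $x$ slips at $t$ and $p_{t-1}$ is at a vertex. In both cases Lemma 2 shows that $y_{t+1}-y_{t-1}$ is the second coordinate of $\tau v_{\pi_t\pi_{t-1}}+O(\tau^2)$. This difference is nonnegative, and every table entry except $v_{--}$ has negative second coordinate. Therefore $\pi_t=-1$, and
$$-17h\le x_t\le0,\qquad0\le y_{t+1}\le1.1h.$$
So $p_t$ and $p_{t+1}$ are at $(0,1)$ and $(1,0)$, with signs $(-,+)$ and $(+,+)$.

Now apply Lemma 2(ii) three times. The first application shows that $x_{t+2}-x_t$ is about $20h$, so $\sigma_{t+2}=(+,-)$. The second shows that $y_{t+3}-y_{t+1}$ is about $-2h$, so $\sigma_{t+3}=(-,-)$. This is a loop. The third shows that $x_{t+4}-x_{t+2}$ is about $20h$. Thus $x_{t+4}$ is positive and $O(\tau)$, while $y_{t+4}=1+O(\tau)$. So $t+4$ is trapped. $\square$

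Next we show that no orbit avoids the trap.

**Lemma 4.** *Every orbit starting in the tube has a trapped time $t_1=O(1/\tau)$.*

**Proof.** The **run** from $t$ is the sequence of times $t,t+2,t+4,\dots$, ending with the first one at which no bounce begins. Since $\ell$ is bounded, a run has length $O(1/\tau)$. At its end some coordinate has absolute value $1+O(\tau)$ and is about to slip. We first show that each of four situations leads to a trapped time within $O(1/\tau)$ steps.

*(a) $x_t=O(\tau)$ and $\eta\le y_t\le1-\eta$.*

Here $\ell_t\le-\eta$. If $x_t<-17h$, then a bounded number of bounces, each adding about $h(2,1)$, gives a trapped time.

*(b) $|x_t|,|y_t|\le3\eta$.*

Follow the run from $t$. Until both coordinates are negative, a coordinate can decrease only when both are positive. So $x,y\ge-3\eta$ up to and including the first time that both are negative.

If there is such a time, each later bounce adds about $h(-16,-4)$. The run ends with $x=-1+O(\tau)$ and $-0.3<y<-0.2$. One step later we are in (a).

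If there is no such time, the run ends with $x$ or $y$ equal to $1+O(\tau)$. Since $\ell\le12\eta$, we have $y>0.3$ there. Consider the first time in the run with $y\ge\frac14$. The preceding bounce raised a positive $y$, so it began with $x$ negative. Thus $-3\eta\le x\le O(\tau)$. While $x$ remains negative, each bounce adds about $h(2,1)$, so we reach (a) with $\frac14\le y<0.3$.

*(c) $x_t$ is positive, $x_t\le3\eta$, and $|y_t|\ge1-4\eta$.*

If $y_t$ is positive, then $t$ is trapped. Otherwise follow the run from $t$. Each bounce adds about $h(2,1)$, and $y$ remains negative because $x\le1+O(\tau)$.

If the run ends with $x=1+O(\tau)$, then $-0.6<y<-0.4$. One step later we are in (a).

Otherwise it ends with $y=-1+O(\tau)$ about to slip. Then only a bounded number of bounces have occurred, so $0\le x\le4\eta$. The next two steps use the signs $(+,-)$ and $(-,-)$, and lead to $(x,1)+O(\tau)$. The new first coordinate is positive. This is clear if $x$ exceeds a large multiple of $\tau$, and otherwise Lemma 2(ii) shows that $x$ has increased by about $20h$. We have reached a trapped time.

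*(d) $x_t$ is positive and $|y_t|\le3\eta$.*

While $x$ is positive, a bounce lowers a positive $y$ and raises a negative $y$, so $|y|\le3\eta$ persists. Either the run reaches (b), or it ends with $x$ about to slip. In the latter case we are in (c) one step later.

Now take any orbit. Since runs end, a slip occurs at some time $t=O(1/\tau)$.

Suppose $x$ slips, so that $x_t=O(\tau)$.

- If $-2\eta\le y_t\le1-2\eta$, we are in (a) or (b).
- If $|y_t|\ge1-2\eta$, we are in (c) when $x_t$ is positive, and in (d) one step later when it is negative.
- The case $-1+2\eta<y_t<-2\eta$ cannot occur. By (4.4) and (6.1), a bounce would begin at $t-2$ with $y_{t-2}$ negative. Such a bounce moves $x$ away from zero, whereas $x_{t-2}$ and $x_t$ have opposite signs.

Suppose $y$ slips, so that $y_t=O(\tau)$.

- If $x_t\ge-2\eta$, we are in (b) or (d).
- If $x_t\le-1+2\eta$, then $|x_{t+1}|\le3\eta$ and $|y_{t+1}|=1+O(\tau)$. We are in (c) at time $t+1$ or in (d) at time $t+2$, according to the sign of $x_{t+1}$.
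- The remaining case cannot occur, for the same reason as before: a bounce with $x$ negative moves $y$ away from zero. $\square$

It remains to count the loops. By Lemmas 3 and 4, from time $t_1$ on the orbit is a succession of bounces and loops. Cut each loop into two pairs of steps. For $r=t_1,t_1+2,\dots$, put $\tilde p_r=p_r+(0,2)$ if $r$ is the midpoint of a loop, and $\tilde p_r=p_r$ otherwise. Lemma 2 gives
$$\tilde p_{r+2}-\tilde p_r=\tau v+O(\tau^2),\tag{6.2}$$
where $v$ is $v_{++}$ or $v_{--}$ for a bounce, and $v=v_{-+}$ for either half of a loop.

These three vectors form a uniformly nondegenerate triangle. Let $v\mapsto\rho+\langle\lambda,v\rangle$ be the affine function that is $1$ at $v_{-+}$ and $0$ at the other two. Then $\rho$ and $\lambda$ are bounded Lipschitz functions on $M$, and
$$\rho=\frac{\det(v_{++},v_{--})}{\det(v_{++},v_{--})+\det(v_{--},v_{-+})+\det(v_{-+},v_{++})}.\tag{6.3}$$
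At the table values the three determinants are $-8$, $-24$ and $-112$, so $\rho=1/18$. The tolerance in Assumption C changes each by less than $1/2$, so always $\rho>1/20$.

Up to $O(\tau)$, the mean of $\omega$ is $0$ on a bounce and $1$ on half of a loop. By (6.2), both cases are covered by
$$\tfrac12(\omega_r+\omega_{r+1})=\rho(m_r)+\tau^{-1}\langle\lambda(m_r),\tilde p_{r+2}-\tilde p_r\rangle+O(\tau).$$
Multiply by $2\tau^2\Omega(m_r)$ and sum over a window of $N$ steps. Since $\tilde p$ is bounded and $m_r$ moves by $O(\tau^2)$ per step, summation by parts bounds the contribution of the middle term by $O(\tau+N\tau^3)$. So for $t\ge t_1$, equation (4.5) becomes
$$m_{t+N}-m_t=\tau^2\sum_{r=t}^{t+N-1}\big(-\tfrac18\nabla K+\rho\,\Omega\big)(m_r)+O(\tau+N\tau^3).$$
Lemma 1 now yields the law of motion.

**Theorem 2.** *Let $d=2$ and suppose Assumptions A, B and C hold. Then gradient descent on $L_1$ follows*
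$$-\tfrac18\nabla K+\rho\,\Omega$$
*from a tube around $M$, where $\rho>1/20$ is given by (6.3).*

Assumption C can always be arranged without changing the gradients on $M$. The table holds exactly, with $c=1$, when
$$b_{12}=(18,1),\qquad b_{21}=(-9,\tfrac32),\qquad b_{11}+b_{22}=(7,\tfrac32).\tag{6.4}$$
Put $\Gamma_{ijk}=\langle H(f_i)\nabla f_j,\nabla f_k\rangle$, which is symmetric in $j,k$. Then $(b_{ij})_k=\Gamma_{ijk}/G_k$. The first two equations in (6.4) prescribe $\Gamma_{112},\Gamma_{122},\Gamma_{211},\Gamma_{212}$, and the third then prescribes $\Gamma_{111},\Gamma_{222}$.

To attain these values, replace $f_i$ by
$$\tilde f_i=f_i+\chi\big(\operatorname{dist}(\cdot,M)^2/\delta^2\big)\sum_{j,k}(\gamma_{ijk}\circ\Pi)\,f_jf_k,$$
where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$, and $\gamma_{ijk}=\gamma_{ikj}$ are functions on $M$. This adds $2\gamma_{ijk}G_jG_k$ to $\Gamma_{ijk}$, so we can solve for $\gamma$. For small $\delta$ the common zero set is still $M$, and Assumption B still holds. The gradients on $M$ are unchanged, and hence so are $K$ and $\Omega$.

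Finally, gradient descent cannot follow two different vector fields from a tube. Indeed, an orbit started at any $m\in M$ has $m_t=m+O(\tau)$ for $t=O(1/\tau)$, by (4.2), so the two flows through $m$ would agree. Theorems 1 and 2 therefore give a characterization.

**Theorem 3.** *Let $f_1,f_2$ satisfy Assumptions A and B. The following are equivalent.*

1. *The twist $\Omega$ vanishes identically.*
2. *For every pair $\tilde f_1,\tilde f_2$ that satisfies Assumption B, has common zero set $M$, and has the same gradients on $M$ as $f_1,f_2$, gradient descent on $|\tilde f_1|+|\tilde f_2|$ follows $-\frac18\nabla K$ from some tube around $M$.*

## 7. Secondary gradient ascent

We now choose the twist. Let $n\ge3$ and write $w=(q,s)\in\mathbb R^{n-2}\times\mathbb R^2$. Let $K$ and $J$ be smooth functions of $q$ whose derivatives of each positive order are bounded, with $K$ bounded between positive constants. With $\delta=10^{-4}$, define $g:\mathbb R^2\to\mathbb R^2$ by
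$$g_1(z)=z_1+\delta\,\frac{11z_1^2+72z_1z_2+2z_2^2}{1+|z|^2},\qquad g_2(z)=z_2+\delta\,\frac{-18z_1^2+6z_1z_2-33z_2^2}{1+|z|^2}.$$
Let $R_\theta$ be counterclockwise rotation by $\theta$, and set
$$f_i(q,s)=a(q)\,g_i\big(R_{\theta(q)}s\big),\qquad a=\tfrac12\sqrt K,\qquad\theta=72J-9\log K.\tag{7.1}$$

For a symmetric matrix $S$, the gradient of $z^TSz/(1+|z|^2)$ has norm at most $2\|S\|$. Both matrices here have norm less than $50$. So $\|Dg-I\|\le1/50$ and $|g(z)-z|\le|z|/50$ everywhere. It follows that $M=\{s=0\}$ and that the $\nabla f_i$ vanish nowhere.

On $M$ we have $\nabla f_i=(0,aR_\theta^Te_i)$. Hence Assumptions A and B hold, as do both assumptions of [C18]. The Hessian of $L_2$ on $M$ is $K/2$ times the projection onto the $s$-plane. It has trace $K$ and does not depend on $J$.

The Hessians of $g_1$ and $g_2$ at the origin are $4\delta A_1$ and $4\delta A_2$, where
$$A_1=\begin{pmatrix}11/2&18\\18&1\end{pmatrix},\qquad A_2=\begin{pmatrix}-9&3/2\\3/2&-33/2\end{pmatrix}.$$
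So $b_{ij}=4\delta a\,A_ie_j$. Comparing with (6.4), Assumption C holds with $c=4\delta a$ and no error, and $\rho=1/18$.

Since $\frac{d}{d\theta}R_\theta^Te_1=-R_\theta^Te_2$, formula (3.1) gives $\Omega=-a^2\nabla\theta$. Therefore
$$-\tfrac18\nabla K+\rho\,\Omega=-\tfrac18\nabla K-\tfrac1{72}K\nabla\theta=-K\nabla J.$$

It remains to allow initial points far from $M$. With $z=R_{\theta(q_t)}s_t$,
$$|s_{t+1}|^2=|s_t|^2-2\tau a\,\langle\sigma_t,Dg(z)z\rangle+O(\tau^2).$$
We have $\langle\sigma_t,g(z)\rangle\ge|g(z)|\ge\frac{49}{50}|z|$ and $|Dg(z)z-g(z)|\le|z|/25$. So $\langle\sigma_t,Dg(z)z\rangle\ge|s_t|/2$, and the final bound in (4.1) holds on all of $\mathbb R^n$. Orbits from a bounded set thus enter the tube in $O(1/\tau)$ steps, and Theorem 2 takes over.

**Theorem 4.** *For $K$ and $J$ as above, the functions (7.1) satisfy Assumptions 1 and 2 of [C18], with $M=\mathbb R^{n-2}\times\{0\}$ and $\operatorname{tr}(H(L_2))|_M=K$. Gradient descent on $L_1$ follows $-K\nabla J$ from every bounded set. In particular, for $J=-\frac18\log K$ it follows $+\frac18\nabla K$.*

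For a concrete case, take
$$n=3,\qquad K=1+e^{-q^2},\qquad J=-\tfrac18\log K.\tag{7.2}$$
Then $f_1$ and $f_2$ are real-analytic, and the origin is the unique steepest global minimum.

Fix a bounded set of initial points. Along these orbits $|s_t|$ is bounded, so the steps have length $O(\tau)$. Hence at time $\lceil C/\tau\rceil$ the coordinate $q_t$ lies in an interval $[-R,R]$ independent of $\tau$. On that interval, the flow $\dot q=-\frac14qe^{-q^2}$ contracts $|q|$ at a fixed exponential rate. So with $N=\lfloor\tau^{-2}\rfloor$, Theorem 4 gives
$$|q_{t+N}|\le\kappa|q_t|+C\tau$$
for a fixed $\kappa<1$, and $|w_r|\le|q_t|+C\tau$ for $t\le r\le t+N$. Iterating proves our last statement.

**Corollary 5.** *In the example (7.2), for every bounded set $U\subset\mathbb R^3$ there are $C,\tau_0>0$ with the following property. If $w_0\in U$ and $\tau\le\tau_0$, then $w_t$ is within $C\tau$ of the steepest global minimum for all $t\ge C\tau^{-2}\log(1/\tau)$.*

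To obtain the same behavior in any codimension $d>2$, adjoin coordinates $s_3,\dots,s_d$ and functions $f_i=s_i$. The new coordinates evolve independently, and $K$ changes by a constant.

## 8. Conclusion

We have seen that perpendicularity does not by itself give gradient descent on $L_1$ a preference for shallow minima. Under our smoothness bounds the preference is real when the normals do not twist, and in particular in codimension one. From codimension two on it can be exactly reversed. No other function of the Hessian of $L_2$ can take the place of $K$, since in Theorem 4 that Hessian is fixed along $M$ while $J$ varies.

The examples do not depend on special initial points or step sizes. Nor do they depend on exact values of the second derivatives, since Assumption C leaves room in each of them.

Two questions remain. We have computed the frequency of loops only under Assumption C, and we do not know it for general second derivatives. We also use exact perpendicularity, and we make no claim about hypersurfaces that meet at other angles.

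## References

[ALP22] S. Arora, Z. Li, A. Panigrahi. *Understanding gradient descent on edge of stability in deep learning*. arXiv:2205.09745.

[AS98] J.C. Alexander, T.I. Seidman. *Sliding modes in intersecting switching surfaces, I: Blending*. Houston J. Math. 24, 1998.

[BGVV20] G. Blanc, N. Gupta, G. Valiant, P. Valiant. *Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process*. COLT, 2020.

[C18] Y. Cooper. *Secondary gradient descent in higher codimension*. Preprint dated September 17, 2018.

[DML21] A. Damian, T. Ma, J.D. Lee. *Label noise SGD provably prefers flat global minimizers*. arXiv:2106.06530.

[F88] A.F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[J26] C. Josz. *Implicit regularization of normalized gradient descent*. arXiv:2602.08177.

[KJ87] J. Kurzweil, J. Jarník. *Limit processes in ordinary differential equations*. Z. Angew. Math. Phys. 38, 1987.

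[LWA22] Z. Li, T. Wang, S. Arora. *What happens after SGD reaches zero loss? A mathematical framework*. arXiv:2110.06914.

[XBCZ26] Y. Xu, P. Beneventano, I. Chuang, L. Ziyin. *Does SGD seek flatness or sharpness? An exactly solvable model*. arXiv:2602.05065.

[ZLSU21] L. Ziyin, B. Li, J.B. Simon, M. Ueda. *SGD with a constant large learning rate can converge to local maxima*. arXiv:2107.11774.
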